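# A simple proof for surrogate tests in semi-supervised feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Why does a test of independence survive when every missing label is replaced by the same guess? Sechidis and Brown showed that, if labels go missing in a class-dependent way, such a *surrogate* $G$-test keeps its false positive rate and loses power by an explicit correction factor. A threshold on the class probability then identifies the better guess. We derive all of this from one application of Jensen's inequality to entropy along a line segment. The proof treats all surrogates together and does not need the asymptotic equivalence with Pearson's test. The same calculation gives the correction factor for *ignoring* the unlabelled data, which settles a precise form of their conjecture on when that option is best.

**Keywords** Semi-supervised · Positive unlabelled · Hypothesis testing · Mutual information

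## 1 Introduction

Suppose we wish to test whether a feature $X$ is related to a binary label $Y$, but only some examples are labelled. We could discard the rest, call them all negative, or call them all positive. Each choice raises three questions.

Q1. Validity: *"Are we still testing the same null hypothesis?"*

Q2. Informedness: *"How much more data will restore the power that we lost?"*

Q3. Switching: *"Which choice loses least?"*

Sechidis and Brown (2018), hereafter SB, address these in their Theorems 3, 4 and 5. We refer to these together as their *main theorem*, since their Theorems 1 and 2 are special cases and their algorithms are built on it. Our goal is a simpler proof.

### 1.1 Summary of results

#### Results on the main theorem

Under class-dependent labelling, any group of examples formed from the labels has a feature distribution on the segment joining $p(x|y=0)$ to $p(x|y=1)$. Its position on the segment is $\Theta$, the probability that a member of the group is truly positive. Mutual information is the Jensen gap of entropy along this segment, and so

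$$m\operatorname{Var}\Theta\;\le\;2I(X;\text{surrogate})\;\le\;M\operatorname{Var}\Theta ,$$

where $m$ and $M$ depend only on the two ends of the segment. This answers all three questions.

- Both $m$ and $M$ vanish exactly when the ends coincide, which answers Q1.
- For weak effects $M/m\to1$, so each correction factor is a ratio of two variances, which answers Q2.
- Comparing the variances answers Q3.

The complete proof is in Appendices B.1 and B.2, and uses no result of SB. Like them, we convert non-centrality into power by the textbook limit law of the $G$-statistic. Appendix A derives that law from the same inequality and the central limit theorem.

#### Results on its extensions

We find exactly when discarding the unlabelled data is the most powerful option (Sect. 3.3). We also recover SB's results on conditional tests (Sect. 3.4) and on ranking by squared-loss information (Sect. 4). Their Theorems 7 and 8 need qualifications, as we show by example.

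## 2 Background

In this section we fix the model and the test, and then review the existing proofs.

### 2.1 Semi-supervised scenarios and surrogates

As in SB, features take finitely many values and examples are drawn independently. The variable $S$ equals 1 if an example is labelled and 0 otherwise. We write

$$\pi=p(y=1)\in(0,1),\qquad a=p(s=1,y=1),\qquad b=p(s=1,y=0),\qquad p_y(x)=p(x|y).$$

The labels are *MAR-C* if $S$ is independent of the features given $Y$, so that

$$p(x|y,s)=p_y(x).\tag{1}$$

They are *MCAR* (missing completely at random) if $S$ is also independent of $Y$.

Each approach keeps the examples in an event $K$ and gives them a binary label $T$. Both $K$ and $T$ are determined by $(Y,S)$.

| Approach | Examples kept, $K$ | Label $T$ | Assumption |
|---|---|---|---|
| Ideal (unobservable) | all | $Y$ | |
| **Surrogate 1** | $s=1$ | $Y$ | $a,b>0$ |
| **Surrogate 2** | all | $\tilde Y_0=SY$ | $a>0$ |
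| **Surrogate 3** | all | $\tilde Y_1=1-S(1-Y)$ | $b>0$ |

The assumptions say only that $T$ is not constant. In particular, Surrogate 2 covers positive-unlabelled data, where $b=0$.

### 2.2 Testing independence with the $G$-test

The statistic $G$ is twice the number of kept examples times their empirical mutual information $\hat I(X;T)$, in nats. If $X$ takes $k\ge2$ values, the test rejects when $G$ exceeds the upper $\alpha$-quantile of $\chi^2_{k-1}$. With $n$ examples drawn, its *non-centrality parameter* is

$$\lambda=2n\,p(K)\,I(X;T|K).$$

We write $\lambda_Y$ for that of the ideal test.

SB compare powers under local alternatives (their Appendices B.2 and B.4), and so do we. A *local alternative* is a sequence of models, indexed by $N$, in which

$$p_0,p_1\to r,\qquad \sqrt N\,(p_1-p_0)\to\delta ,$$

where $r$ is a strictly positive distribution. The null hypothesis is included, with $\delta=0$. The numbers $\pi,a,b$ are fixed, or converge to limits that meet the assumptions of Sect. 2.1. In limit statements we use their limiting values.

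**Fact 1** (Power of the $G$-test) *Let $q_j$ be the law of $X$ given $K$ and $T=j$. Suppose that, as $n\to\infty$, both probabilities $p(K,T=j)$ have positive limits, $q_0,q_1\to r>0$, and $\sqrt n\,(q_1-q_0)$ converges. Then $\lambda$ has a limit $\Lambda$, and $G$ converges in law to the non-central $\chi^2_{k-1}(\Lambda)$. The limiting rejection probability is $\alpha$ at $\Lambda=0$ and increases strictly with $\Lambda$.*

This is standard (Agresti 2013), and Appendix A gives a proof. The next two definitions are SB's, with the asymptotics made explicit.

**Definition 1** (*Valid surrogate*) A surrogate is *valid* if $X\perp\!\!\!\perp T\,|\,K\iff X\perp\!\!\!\perp Y$.

**Definition 2** (*Informed surrogate*) A valid surrogate is *informed*, with correction factor $\kappa=\kappa(\pi,a,b)$, if the following holds under every local alternative. Its test on $\lceil N/\kappa\rceil$ examples has the same limiting rejection probability as the ideal test on $N$ examples.

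### 2.3 Motivating a direct proof and related work

SB, extending Sechidis et al. (2014), prove validity and informedness separately. For validity they manipulate probabilities class by class, with another argument for Surrogate 1 (see also Didelez et al. 2010). For informedness they pass to the squared-loss mutual information

$$I_2(X;T)=\frac12\sum_{x,t}\frac{(p(x,t)-p(x)p(t))^2}{p(x)p(t)} .$$

They state how $I_2$ scales, leaving the algebra to the reader. They then return to the $G$-test by the theorem that it has the same local power as Pearson's test (Haberman 1974).

The shortest way we know to supply that algebra from the literature is Theorem 1 of Sakai et al. (2017):

$$2I_2(X;Y)=\frac{\pi}{1-\pi}\sum_x \frac{(p_1(x)-p(x))^2}{p(x)}.$$

Applying it to $Y$ and to $\tilde Y_0$ quickly gives the factor for $I_2$, but the transfer to the $G$-test is still needed. The table compares that route with ours.

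| Step | SB, shortened by Sakai et al. | This paper |
|---|---|---|
| Validity of Surrogate 1 | separate argument | Lemma 1 |
| Validity of Surrogates 2, 3 | class by class, or from the $I_2$ identity | Lemma 1 |
| Correction factors | $I_2$ identity | Lemma 1 and a two-point variance |
| Return to the $G$-test | cited equivalence theorem | not needed |
| Fact 1 | cited | Lemma 1 and the central limit theorem |
| Factor for Surrogate 1 | not obtained | same calculation |

The closest recent statement is Proposition 3 of Tang et al. (2026), whose supplementary proof we have not seen. It gives the limit of $I(X;\tilde Y_0)/I(X;Y)$ along a one-parameter perturbation, for MCAR labels only.

Our ingredients are classical. Viewing mutual information as a Jensen gap over input distributions goes back at least to Witsenhausen and Wyner (1975). Anantharam et al. (2013) relate the corresponding second derivative to maximal correlation. Bounding a Jensen gap by a variance is due to Hölder (1889); see Steele (2004, Chap. 6). The effect of misclassification on the size and power of $\chi^2$-tests was studied by Bross (1954), Mote and Anderson (1965) and Assakul and Proctor (1967). Lagakos (1988) expresses related losses of efficiency as squared correlations. Our contribution is to show that a single inequality of Hölder's kind yields the whole of SB's theorem.

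## 3 Hypothesis testing with surrogates

We first state the inequality, then the main theorem, and then two extensions.

### 3.1 One inequality for all surrogates

For two distributions $p_0,p_1$ on a finite set, let $p_\theta=(1-\theta)p_0+\theta p_1$ and

$$m=\sum_x\frac{(p_1(x)-p_0(x))^2}{\max\{p_0(x),p_1(x)\}},\qquad M=\sum_x\frac{(p_1(x)-p_0(x))^2}{\min\{p_0(x),p_1(x)\}} .$$

The sums run over those $x$ with $p_0(x)\ne p_1(x)$. We allow $M=\infty$, in which case upper bounds involving $M$ assert nothing.

**Lemma 1** (Information along a segment) *Suppose that the law of $X$ given $T$ is $p_\Theta$, where $\Theta\in[0,1]$ is a function of $T$. Then*

$$m\operatorname{Var}\Theta\le 2I(X;T)\le M\operatorname{Var}\Theta .$$

*Proof* See Appendix B.1. □

### 3.2 Testing: the main theorem

Let $R$ be the largest of the ratios $p_1(x)/p_0(x)$ and $p_0(x)/p_1(x)$, over the values $x$ of positive probability. Under a local alternative $R\to1$.

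**Theorem 1** (MAR-C: Validity, informedness and switching) *Assume that the labels are MAR-C.*

*(i) Each of the three surrogates is valid.*

*(ii) Each is informed, with correction factors respectively*

$$\kappa_1=\frac{ab}{(a+b)\,\pi(1-\pi)},\qquad \kappa_2=\frac{1-\pi}{\pi}\,\frac{a}{1-a},\qquad \kappa_3=\frac{\pi}{1-\pi}\,\frac{b}{1-b}.$$

*Moreover, for any fixed model with $R<\infty$ and any common sample size,*

$$R^{-1}\kappa\,\lambda_Y\le\lambda\le R\,\kappa\,\lambda_Y .\tag{2}$$

*(iii) Under a local alternative with $\delta\neq0$, Surrogate 2 on $N$ examples has greater, equal or smaller limiting power than Surrogate 3 according as $\pi$ is below, equal to or above*

$$\phi=\left(1+\sqrt{\frac{(1-a)\,b}{a\,(1-b)}}\right)^{-1}.$$

*Proof* See Appendix B.2. □

Since $a=p(\tilde y_0=1)$ and $b=p(\tilde y_1=0)$, the quantities $\kappa_2$, $\kappa_3$ and $\phi$ are exactly those of SB. The factor $\kappa_1$ and the bound (2) are additions. Every factor is at most 1, because it is nondecreasing in $a$ and $b$ and equals 1 at their largest values, $a=\pi$ and $b=1-\pi$.

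For MCAR labels with $\sigma=p(s=1)$, we substitute $a=\sigma\pi$ and $b=\sigma(1-\pi)$:

$$\kappa_1=\sigma,\qquad \kappa_2=\frac{\sigma(1-\pi)}{1-\sigma\pi},\qquad \kappa_3=\frac{\sigma\pi}{1-\sigma(1-\pi)}.\tag{3}$$

If $\sigma<1$ the first is the largest. This recovers SB's Theorems 1 and 2 and their Corollary 1.

### 3.3 Testing: when to ignore the unlabelled data

SB's Theorem 4 says that *only* Surrogates 2 and 3 are informed. Their Appendix B.4 explains this as the absence of an exact proportionality for Surrogate 1, which is asserted without proof. In that sense the claim is correct. Write $\pi_L=a/(a+b)$ for the class probability among the labelled examples, so that MCAR means $\pi_L=\pi$.

**Proposition 1** (MAR-C: Exact proportionality) *Surrogates 2 and 3 satisfy $I_2(X;T)=\kappa I_2(X;Y)$ for every feature. If $a,b>0$ and $\pi_L\ne\pi$, no constant $c$ satisfies $I_2(X;Y|s=1)=c\,I_2(X;Y)$ for every feature, and the same is true with $I$ in place of $I_2$.*

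*Proof* See Appendix B.3. □

Matching false negative rates requires only *local* proportionality, which Surrogate 1 does have. Under Definition 2 the word "only" should therefore be dropped, and all three options can be compared.

**Theorem 2** (MAR-C: Comparing the power of all three surrogates) *Let $a,b>0$ and $a+b<1$, and put*

$$\phi_-=1-\sqrt{(1-\pi_L)(1-a)},\qquad \phi_+=\sqrt{\pi_L(1-b)} .$$

*Then $a<\phi_-<\pi_L<\phi_+<1-b$. Under a local alternative with $\delta\ne0$, the greatest limiting power on $N$ examples belongs to*

- *Surrogate 2 if $\pi<\phi_-$,*
- *Surrogate 1 if $\phi_-<\pi<\phi_+$,*
- *Surrogate 3 if $\pi>\phi_+$.*

*Proof* See Appendix B.4. □

For given $a$ and $b$, the possible values of $\pi$ form the interval $[a,1-b]$. Ignoring the unlabelled data thus wins around the MCAR point $\pi=\pi_L$ and loses towards both extremes. This is a precise form of SB's Conjecture 1.

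It also explains the simulations in their Fig. 4, where $\pi=0.2$. For $a=b=0.125$ we get $\phi_-\approx0.34$, which selects Surrogate 2. For $a=0.05$ and $b=0.15$ we get $(\phi_-,\phi_+)\approx(0.16,0.46)$, which selects Surrogate 1. These are the winners they report.

### 3.4 Testing: conditional independence

Markov blanket discovery conditions on a set $\mathbf Z$ of other features. Both $G$ and $\lambda$ then become sums over the strata $\mathbf Z=\mathbf z$. Let $\pi_{\mathbf z}=p(y=1|\mathbf z)$, let $\kappa(\mathbf z)$ be the factor of Theorem 1 computed within a stratum, and let $\lambda_{Y,\mathbf z}$ be that stratum's contribution to $\lambda_Y$.

**Theorem 3** (MAR-C: Conditional tests) *All three surrogates are valid for testing $X\perp\!\!\!\perp Y|\mathbf Z$. Suppose further that each stratum has positive limiting probability and follows a local alternative. Then, on $N$ examples,*

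$$\lim\lambda=\sum_{\mathbf z}\kappa(\mathbf z)\lim\lambda_{Y,\mathbf z}.\tag{4}$$

*If also $\pi_{\mathbf z}\to\pi$ for every $\mathbf z$, the surrogates are informed with the factors of Theorem 1.*

*Proof* See Appendix B.5. □

This gives SB's Theorems 6 and 7. The condition $\pi_{\mathbf z}\to\pi$ is absent from their statement but implicit in their proof, which applies the local result to $(X,\mathbf Z)$ and to $\mathbf Z$.

The condition cannot be dropped. Take MCAR labels with $\sigma=1/2$ and two equally likely strata, with $\pi_{\mathbf z}=1/4$ and $3/4$. By (3) the overall factor is $\kappa_2=1/3$, while the strata have factors $3/7$ and $1/5$. An effect confined to the second stratum needs five times the data, rather than three.

## 4 Ranking features with surrogates

Proposition 1 and the bound (2) immediately give the following.

**Corollary 1** (MAR-C: Population ranking) *Surrogates 2 and 3 preserve the ranking of features by $I_2$. If two features have finite ratios $R,R'$ and $I(X;Y)>RR'\,I(X';Y)$, then all three surrogates also rank $X$ above $X'$ by Shannon information.*

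SB's Theorem 8 states ranking equivalence for Shannon information with no margin, but some margin is necessary. Take MCAR labels with $\pi=\sigma=1/2$. Let $X$ be binary with $(p_0(1),p_1(1))=(0,\tfrac12)$, and let $X'$ be binary with these two values exchanged. By symmetry $I(X;Y)=I(X';Y)$. However, with $h$ the binary entropy,

$$I(X;\tilde Y_0)=h(\tfrac14)-\tfrac14h(\tfrac12)-\tfrac34h(\tfrac16)\approx0.051,\qquad I(X';\tilde Y_0)=h(\tfrac14)-\tfrac34h(\tfrac13)\approx0.085 .$$

The surrogate breaks the tie, and slightly strengthening $X$ produces a strict reversal. Xu et al. (2019) observe the same phenomenon for two-sided label noise. The example also shows that $\lambda=\kappa\lambda_Y$ cannot hold exactly for effects of every size, so the local setting is essential to the main theorem.

## 5 Conclusions and future work

### 5.1 Summary of contributions

1. We obtained validity, the correction factors and the switching threshold from one inequality, with an explicit error bound for effects that are not small.
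2. We found the factor for ignoring unlabelled data, and the interval of class probabilities on which that option is best.
3. We gave conditions under which the conditional and ranking results hold, with examples showing that they can otherwise fail.

### 5.2 Future work

**Finite-sample ranking** SB argue informally that the more powerful surrogate also ranks features more accurately in finite samples. We have not proved this.

**More than two classes** The segment then becomes a simplex, and $\operatorname{Var}\Theta$ becomes a covariance matrix. It would be useful to know what replaces the switching threshold.

## A Tutorial on the power of the $G$-test

Here we prove Fact 1, using only Lemma 1 and the central limit theorem. Operations on vectors are coordinatewise. Let $w_j=\lim p(K,T=j)$ and $d=\lim\sqrt n\,(q_1-q_0)$. Let $n_j$ be the number of kept examples with $T=j$, and let $\hat q_j$ be their empirical feature distribution. Then $n_j/n\to w_j$ and $\hat q_j\to r$ in probability. Put

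$$g=\frac{n_0n_1}{n_0+n_1},\qquad U=\sqrt g\;\frac{\hat q_1-\hat q_0}{\sqrt r},\qquad \mu=\sqrt{\frac{w_0w_1}{w_0+w_1}}\;\frac{d}{\sqrt r}.$$

Apply Lemma 1 with $\Theta=T$, first to the kept population, with ends $q_0,q_1$, and then to the kept sample, with ends $\hat q_0,\hat q_1$. All denominators in $m$ and $M$ tend to $r(x)$, so

$$\lambda\to\|\mu\|^2,\qquad G=(1+o_P(1))\,\|U\|^2 .$$

Given $n_0$ and $n_1$, the two groups are independent multinomial samples. By the central limit theorem for bounded triangular arrays, the vectors $\sqrt{n_j}\,(\hat q_j-q_j)/\sqrt r$ converge jointly to independent $\mathcal N(0,P)$ vectors, where $P=\mathrm{Id}-\sqrt r\sqrt r^{\top}$. Since $g/n_0+g/n_1=1$, the vector $U$ converges in law to $\mathcal N(\mu,P)$.

The matrix $P$ is the orthogonal projection onto the hyperplane perpendicular to $\sqrt r$. This hyperplane contains $\mu$, because $\sum_x d(x)=0$. Hence $G$ converges in law to $\chi^2_{k-1}(\|\mu\|^2)$.

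Finally, this is the law of $(\xi+\eta)^2$ plus an independent $\chi^2_{k-2}$, where $\eta=\|\mu\|$ and $\xi$ is standard normal with density $\psi$. For $c,\eta>0$, the probability that $|\xi+\eta|>c$ has derivative $\psi(c-\eta)-\psi(c+\eta)>0$ in $\eta$. So the limiting rejection probability increases strictly. □

## B Proofs

### B.1 Lemma 1

Let $f(\theta)=\sum_x p_\theta(x)\ln p_\theta(x)$, which is continuous on $[0,1]$. The marginal law of $X$ is $p_{\mathbb E\Theta}$, so

$$I(X;T)=H(X)-H(X|T)=\mathbb Ef(\Theta)-f(\mathbb E\Theta).$$

Since $p_\theta(x)$ lies between $p_0(x)$ and $p_1(x)$, for $0<\theta<1$ we have

$$f''(\theta)=\sum_x\frac{(p_1(x)-p_0(x))^2}{p_\theta(x)}\in[m,M].$$

Thus $f(\theta)-m\theta^2/2$ is convex, and so is $M\theta^2/2-f(\theta)$ when $M$ is finite. Jensen's inequality for these functions gives the two bounds. □

### B.2 Theorem 1

Fix any of the four approaches, and let $\Theta=p(y=1|T,K)$. Since $T$ and $K$ are determined by $(Y,S)$, Eq. (1) shows that the law of $X$ given $T$ and $K$ is $p_\Theta$. Lemma 1, applied conditionally on $K$, gives

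$$nVm\le\lambda\le nVM,\qquad\text{where } V=p(K)\operatorname{Var}(\Theta|K).\tag{5}$$

For the ideal test and Surrogate 1, $\Theta=Y$. For Surrogate 2, $\Theta$ has mean $\pi$ and equals 1 on the event $T=1$, of probability $a$. For Surrogate 3, it has mean $\pi$ and equals 0 on the event $T=0$, of probability $b$. A two-valued variable that deviates from its mean by $e$ with probability $q$ has variance $e^2q/(1-q)$. Therefore

$$V_Y=\pi(1-\pi),\qquad V_1=\frac{ab}{a+b},\qquad V_2=\frac{(1-\pi)^2a}{1-a},\qquad V_3=\frac{\pi^2b}{1-b}.\tag{6}$$

These are positive, and $\kappa_i=V_i/V_Y$.

**(i)** If $p_0=p_1$ then $M=0$, and otherwise $m>0$. So by (5), $I(X;T|K)=0$ exactly when $p_0=p_1$, that is, when $X\perp\!\!\!\perp Y$.

**(ii)** Comparing (5) for a surrogate with (5) for the ideal test, and using $M\le Rm$, gives (2).

Under a local alternative, $Nm$ and $NM$ both tend to $\Delta=\sum_x\delta(x)^2/r(x)$. So if $n/N\to\rho>0$, then (5) gives $\lambda\to\rho V\Delta$. Fact 1 applies, because $q_j=p_{\theta_j}$ and $q_1-q_0=(\theta_1-\theta_0)(p_1-p_0)$, where $\theta_j$ is the value of $\Theta$ at $T=j$. A surrogate with $\rho=1/\kappa$ and the ideal test with $\rho=1$ have the same limit $V_Y\Delta$, and hence the same limiting rejection probability.

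**(iii)** Here $\rho=1$ and $\Delta>0$, so limiting power increases strictly with $V$. By (6),

$$\sqrt{V_2/V_3}=\frac{1/\pi-1}{1/\phi-1},$$

which is above, equal to or below 1 according as $\pi$ is below, equal to or above $\phi$. □

### B.3 Proposition 1

In the setting of Lemma 1 we have $p_\Theta-p_{\mathbb E\Theta}=(\Theta-\mathbb E\Theta)(p_1-p_0)$. Substituting into the definition of $I_2$ gives

$$2I_2(X;T)=f''(\mathbb E\Theta)\operatorname{Var}\Theta .$$

The ideal test and Surrogates 2 and 3 all have $\mathbb E\Theta=\pi$, which proves the first claim.

For the second, take a binary feature with $p_0(1)=0$ and $p_1(1)=\varepsilon$. When the class probability is $\theta$, its information with the class is

$$2I_2=\frac{(1-\theta)\varepsilon}{1-\theta\varepsilon},\qquad I=h(\theta\varepsilon)-\theta h(\varepsilon)=-\varepsilon\,\theta\ln\theta+O(\varepsilon^2).$$

Conditioning on $s=1$ changes $\theta$ from $\pi$ to $\pi_L$. The ratio of the two values of $I_2$ depends on $\varepsilon$, so no constant works for $I_2$.

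For $I$, letting $\varepsilon\to0$ would force $c=\pi_L\ln\pi_L/(\pi\ln\pi)$. Lemma 1 along a local alternative with $\delta\neq0$ would force $c=\pi_L(1-\pi_L)/(\pi(1-\pi))$. These values differ, because $\ln\theta/(\theta-1)$ is strictly decreasing on $(0,1)$ by strict concavity of the logarithm. □

### B.4 Theorem 2

From $a+b<1$ we get $a<\pi_L<1-b$. The geometric mean of two distinct positive numbers lies strictly between them, which gives the stated ordering. By (6),

$$\frac{V_2}{V_1}=\left(\frac{1-\pi}{1-\phi_-}\right)^2,\qquad \frac{V_3}{V_1}=\left(\frac{\pi}{\phi_+}\right)^2 .$$

The three cases follow, since limiting power increases strictly with $V$. □

### B.5 Theorem 3

Within each stratum MAR-C holds with the same labelling rates $p(s=1|y)$. If $\pi_{\mathbf z}\in\{0,1\}$, then $X$ is independent of $(Y,S)$ in that stratum, so both independence statements hold there. Otherwise Theorem 1(i) applies to the stratum. This proves validity.

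Applying (5) in each stratum, as in Appendix B.2, and summing gives (4). The parameters of a stratum are

$$\left(\pi_{\mathbf z},\ \ a\,\frac{\pi_{\mathbf z}}{\pi},\ \ b\,\frac{1-\pi_{\mathbf z}}{1-\pi}\right).$$

If $\pi_{\mathbf z}\to\pi$, these tend to $(\pi,a,b)$, so every $\kappa(\mathbf z)$ equals $\kappa$ in the limit. The stratum statistics are independent given the stratum sizes. Hence Fact 1 extends to their sum, with degrees of freedom and non-centralities added. The surrogate on $\lceil N/\kappa\rceil$ examples therefore has the same limit law as the ideal test on $N$. □
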